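# Double-Pessimism Q-Learning with a Simplified Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-pessimism Q-learning (Zhang et al., 2025) learns a robust policy from offline data without estimating a model. Its analysis, like that of non-robust pessimistic Q-learning, sums the error over all iterations and changes measure twice. We replace the sum by the maximum $\max_t t(V^*-V_t)$, taken state by state. This quantity satisfies a Bellman inequality under a single kernel of the uncertainty set. Both the finite-horizon and the infinite-horizon guarantees then follow from one short argument, which uses only the Azuma–Hoeffding and Chernoff bounds. We adopt two conventions on which the original proof relies, concerning the uncertainty set and the output policy. Counterexamples show that the finite-horizon bound is false if either is dropped.

## 1 Introduction

Offline reinforcement learning (RL) has to cope with scarce data and with a deployment environment that may differ from the one that produced the data. Zhang et al. (2025) handle both by subtracting two penalties from the Q-learning target. Their main results, Theorems 2 and 3, concern $l_\alpha$-norm uncertainty sets. They give sample complexity $\tilde{\mathcal O}(H^6SC^*/\epsilon^2)$ for horizon $H$ and $\tilde{\mathcal O}(SC^*/((1-\gamma)^5\epsilon^2))$ for discount factor $\gamma$.

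The proofs adapt the non-robust analyses of Shi et al. (2022) and Yan et al. (2022). The error is summed over iterations and averaged under the occupancy of the optimal policy. This sum is converted into an importance-weighted sum along the data, reordered, and converted back. Each conversion needs a concentration argument, and Markovian data need a separate proof. Robustness adds an obstacle: the worst-case kernel changes with the iterate, so no single occupancy fits all the terms. We therefore ask:

**Can the error be propagated state by state, without summing over iterations?**

We show that it can. Our contributions are the following.

- **A Bellman Inequality for the Time-Weighted Error.** A deterministic calculation with visit counts bounds $\max_t t(V^*-V_t)$ at each state by the same quantity at its successors. It replaces both changes of measure.
- **One Proof for Both Horizons.** We recover both guarantees without using any lemma from the earlier analyses. The finite-horizon bound improves by the square root of a logarithm, and one lower-order term disappears from the infinite-horizon bound.
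- **The Scope of the Guarantee.** The original proof treats the perturbed kernels as probability vectors, and it treats the output action as one that attained the stored value. We show that both conventions are needed. For the greedy output in the original pseudocode, we prove the guarantee for each fixed instance and all sufficiently large datasets.

## 2 Preliminaries

### 2.1 Finite- and Infinite-Horizon MDPs

There are $S$ states and $A\ge2$ actions, and the initial distribution is $\rho$. We describe both settings in terms of a *position* $x$ and an effective horizon $M$.

- **Finite horizon.** Here $x=(h,s)$ with $h\in[H]$, $\gamma=1$ and $M=H$. Transitions lead from step $h$ to step $h+1$, and all value functions vanish at step $H+1$.
- **Infinite horizon.** Here $x=s$, $\gamma<1$ and $M=1/(1-\gamma)$.

A *pair* $z=(x,a)$ has a reward $r(z)\in[0,1]$ and a nominal distribution $P_z$ on its $S$ possible successors. For a vector $p$ indexed by these successors, $pV=\sum_{x'}p(x')V(x')$.

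### 2.2 Robust MDP

Each pair has a compact set $\mathcal P_z$ of probability vectors, and $\mathcal P=\bigotimes_z\mathcal P_z$. The robust value $V^\pi\in[0,M]$ of a policy $\pi$ is its smallest expected discounted return over $\mathcal P$. For a deterministic policy, define the monotone maps

$$\sigma_z(V)=\min_{p\in\mathcal P_z}pV,\qquad (\mathcal T^\pi V)(x)=r(x,\pi(x))+\gamma\sigma_{x,\pi(x)}(V).$$

We use the basic facts of robust dynamic programming (Iyengar, 2005). The value $V^\pi$ is the fixed point of $\mathcal T^\pi$, and the iterates of $\mathcal T^\pi$ converge to it from any starting point. There is a deterministic optimal policy $\pi^*$. We write $V^*=V^{\pi^*}$, and $V(\rho)$ for the mean of $V$ at the initial position.

## 3 Formulation

Fix $\alpha\in[1,\infty]$ with Hölder conjugate $\alpha'$, and radii $R_z\ge0$. Let $e$ be the all-ones vector. The uncertainty sets and the mismatch penalty are

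$$\mathcal P_z=\{P_z+q:\ qe=0,\ \|q\|_\alpha\le R_z\},\qquad \kappa_z(V)=R_z\min_{w\in\mathbb R}\|V-we\|_{\alpha'},$$

where $V$ is restricted to the successors of $z$. The norm of the functional $q\mapsto qV$ on the subspace $\{qe=0\}$ is the quotient norm $\min_w\|V-we\|_{\alpha'}$. Hence, as observed by Kumar et al. (2023),

$$\sigma_z(V)=P_zV-\kappa_z(V).\tag{1}$$

**Assumption 1.** *Every element of $\mathcal P_z$ is a probability vector.*

**Remark 1.** Zhang et al. (2025) also allow "relaxed" sets with negative entries. Their proof, however, uses both (1) and the monotonicity of $\sigma_z$ (see their equation 85), and these hold together only under Assumption 1. Appendix B.1 shows that the theorem fails without this assumption, and gives the bound that remains valid for arbitrary radii.

### 3.1 Finite-Horizon

The dataset consists of $K$ independent episodes of a behavior policy $\mu$ under $P$, so it has $T=HK$ transitions. Let $d(z)$ be the probability that an episode visits $z$. Let $d^*_{P'}(z)$ be the same probability under $\pi^*$ and a kernel $P'$.

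**Assumption 2.** *For all $z$ and all $P'\in\mathcal P$, we have $d^*_{P'}(z)\le C^*d(z)$.*

### 3.2 Infinite-Horizon

The dataset is one trajectory of $K=T$ transitions of a stationary policy $\mu$ under $P$. We now set $d^*_{P'}(z)=(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathbb P(z_j=z)$, where $(z_j)$ is generated by $\rho$, $\pi^*$ and $P'$.

**Assumption 3.** *The state-action chain of $\mu$ is uniformly ergodic with stationary distribution $d$. For all $z$ and all $P'\in\mathcal P$, we have $d^*_{P'}(z)\le C^*d(z)$.*

The behavior occupancy is thus the stationary one, as in the proofs of Yan et al. (2022) and Zhang et al. (2025). Let $t_{\rm mix}\ge1$ be the first time at which the chain is within total variation distance $1/4$ of $d$ from every start. After $\ell t_{\rm mix}$ steps the distance is at most $2^{-\ell}$ (Levin & Peres, 2017, Section 4.5). In both settings $C^*\ge1$.

## 4 The Time-Weighted Error

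Fix $\delta\in(0,1)$ and a constant $c_b\ge5$, and let $\iota=\log(SAT/\delta)\ge\log2$. The step sizes and data penalties are those of Zhang et al. (2025):

$$\eta_n=\frac{\Gamma+1}{\Gamma+n},\qquad b_n=\frac{\beta}{\sqrt n}.$$

| Setting | $\Gamma$ | $\beta$ | $\tau$ |
|---|---|---|---|
| Finite horizon | $H$ | $c_bM\sqrt{\Gamma}\,\iota$ | $1$ |
| Infinite horizon | $\lceil4M\log(ST/\delta)\rceil$ | $c_bM\sqrt{\Gamma\iota}$ | $t_{\rm mix}\lceil\log_2(2T)\rceil$ |

The parameters $\tau$ and $L=11\tau\iota$ appear only in the analysis.

> **Algorithm 1** Double-Pessimism Q-Learning.
>
> **Initialize** $Q=0$, $V=0$, and $\hat\pi$ arbitrarily.
>
> **For** each transition $(x,a,x')$ in order, where this is the $n$-th visit to $z=(x,a)$:
>
> 1. $Q(z)\leftarrow(1-\eta_n)Q(z)+\eta_n\{r(z)+\gamma V(x')-\gamma\kappa_z(V)-b_n\}$.
> 2. If $\max_{a'}Q(x,a')\ge V(x)$, set $V(x)$ to this maximum and $\hat\pi(x)$ to a maximizer.
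>
> **Output** $\hat\pi$.

**Remark 2.** The iterates $Q$ and $V$ are exactly those of Zhang et al. (2025). The stored policy $\hat\pi$ is the output rule of Shi et al. (2022). It is also the policy that Zhang et al. analyze, in their equation 89 and in the proof of their Lemma 17. Their pseudocode instead returns the greedy policy of the final $Q$, which we treat in Appendix B.2.

A *round* is an episode in the finite-horizon setting and a transition in the infinite-horizon setting, so there are $K$ rounds. Let $Q_t,V_t$ be the tables at the start of round $t$, and $Q_{K+1},V_{K+1}$ the final tables. We study

$$E(x)=\max_{1\le t\le K}\ t\,\big(V^*(x)-V_t(x)\big).\tag{2}$$

Since $V_1=0$, we have $E\ge0$. For every pair $z$, choose $P'_z\in\arg\max_{p\in\mathcal P_z}pE$. By rectangularity, $P'\in\mathcal P$.

The next two lemmas hold in both settings on an event $\mathcal E$ of probability at least $1-\delta/2$. All proofs are in Appendix A.

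**Lemma 1.** *On $\mathcal E$, we have $V_{K+1}\le V^{\hat\pi}$.*

**Lemma 2.** *On $\mathcal E$, for every pair $z=(x,\pi^*(x))$ with $d(z)>0$,*

$$E(x)\le\varepsilon(x)+\gamma\Big(1+\frac4\Gamma\Big)P'_zE,\qquad\text{where}\quad\varepsilon(x)=6\beta\sqrt{\frac K{d(z)}}+\frac{72LM}{d(z)}.\tag{3}$$

The single vector $E$ controls all the iterates, so the single kernel $P'$ can stand in for all their worst-case kernels. This kernel depends on the data. That causes no difficulty, because the coverage assumption holds for every kernel in $\mathcal P$. Iterating (3) for $\Gamma$ steps costs a factor of at most $e^4$ and gives both theorems.

## 5 Guarantee for Finite-Horizon MDPs

Below, $c$ denotes a constant that depends only on $c_b$.

**Theorem 3.** *Under Assumptions 1 and 2, for every $K\ge1$, with probability at least $1-\delta$,*

$$V^*(\rho)-V^{\hat\pi}(\rho)\le c\sqrt{\frac{H^6SC^*\iota^2}{T}}.$$

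This gives Theorem 2 of Zhang et al. (2025) in its explicit form, their Theorem 15. That statement has $\iota^3$ in place of $\iota^2$ and requires $T>SC^*\iota$.

## 6 Guarantee for Infinite-Horizon MDPs

**Theorem 4.** *Under Assumptions 1 and 3, for every $T\ge1$, with probability at least $1-\delta$,*

$$V^*(\rho)-V^{\hat\pi}(\rho)\le c\left(\sqrt{\frac{SC^*\iota^2}{T(1-\gamma)^5}}+\frac{SC^*t_{\rm mix}\,\iota^2}{T(1-\gamma)^2}\right).$$

This gives Theorem 3 of Zhang et al. (2025), whose $\tilde{\mathcal O}$ suppresses $t_{\rm mix}$ as well as logarithms. Compared with the last display of their proof, our second term has one more factor of $\iota$. Their third term, of order $C^*t_{\rm mix}/(T(1-\gamma)^3)$, is absent.

## 7 Related Work

### 7.1 Comparison with Prior Analyses

The closest proofs are those of Shi et al. (2022) and Yan et al. (2022), and their robust adaptations in Appendices D and E of Zhang et al. (2025). They are the simplest earlier proofs we know, even when all radii are zero.

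| Proof | Quantity bounded | Error propagation |
|---|---|---|
| This paper, both horizons | Maximum over rounds at each state | Deterministic, from visit counts |
| Zhang et al., finite horizon | Occupancy-weighted sum over rounds | Two importance-weighted sequences, a reordering, and two Freedman bounds |
| Zhang et al., infinite horizon | An infinite family of such sums | A five-term decomposition, with coupling and concentration estimates imported from Yan et al. |

*Table 1: How the proofs propagate the error.*

Our argument also avoids a gap in the robust adaptation. Step 2 in the proof of Lemma 13 of Zhang et al. treats $\sigma_z(V^*)-\sigma_z(V_t)$ as $P_z(V^*-V_t)$. These differ by $\kappa_z(V_t)-\kappa_z(V^*)$, which can be positive.

The new ingredients are the quantity (2) and Lemma 2. The others are known:

- The step sizes, their weights and the noise bound come from Jin et al. (2018).
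- The monotone value update follows Shi et al. (2022) and Yan et al. (2022). The latter also split the trajectory into well-separated subsequences, as we do in Lemma 6.
- Lemma 1 is the monotonicity argument of Sidford et al. (2018).
- The closing Cauchy–Schwarz step is standard under single-policy coverage (Rashidinejad et al., 2021). Shi & Chi (2024) apply it to a data-dependent kernel in a model-based robust analysis.

### 7.2 Other Related Works

**Asynchronous Q-learning.** Weighted maximum norms are a classical tool for asynchronous iterations (Bertsekas & Tsitsiklis, 1989). Qu & Wierman (2020) propagate a decaying sup-norm bound by induction, which is close in spirit to (2). Peng (2026) compares Q-learning with deterministic Bellman envelopes. These two analyses need every pair to be covered, whereas (3) keeps the coverage of each state separate.

**Offline and robust RL.** Blanchet et al. (2023) introduced double pessimism for model-based methods. Jiao & Li (2026) analyze robust Q-learning for total variation sets under full coverage. Hao et al. (2026) study offline Q-learning with KL regularization, and Chen et al. (2026) give an account of non-robust pessimistic Q-learning.

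## 8 Conclusion

Taking a time-weighted maximum of the error reduces the analysis of double-pessimism Q-learning to one Bellman inequality. The sampling model enters that inequality only through visit counts on intervals, and the shape of the uncertainty set enters only through (1). For this reason episodic and Markovian data, with or without robustness, share a single proof.

## A Analysis of Both Settings

### A.1 Notation

Each position is visited at most once per round. Every $Q$-update in round $t$ reads $V_t$, because within an episode step $h+1$ is updated after step $h$. By construction, $V_t$ is nondecreasing in $t$ and $V_t(x)\ge Q_t(x,a)$. Both penalties are nonnegative, so induction gives $0\le V_t\le M$. For a finite horizon, the inductive bound at step $h$ is $H-h+1$.

For $1\le i\le n$, let $w_i=w_i^n=\eta_i\prod_{j=i+1}^n(1-\eta_j)$. These weights sum to one because $\eta_1=1$. They satisfy $w_{i+1}-w_i=\Gamma w_i/i$, so they increase to $w_n=\eta_n$. Telescoping gives $\Gamma\sum_iw_i/i\le w_n(1+\Gamma/n)=(\Gamma+1)/n$. Therefore

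$$\sum_iw_i^2\le\frac{2\Gamma}n,\qquad\sum_i\frac{w_i}i\le\frac{1+1/\Gamma}n,\qquad b_n\le B_n:=\sum_iw_ib_i\le\sqrt{1+1/\Gamma}\;b_n,\tag{4}$$

where the last inequality follows from the second by Jensen's inequality.

Suppose that, before round $t$, the pair $z$ is visited in rounds $t_1<\dots<t_n$, with $n\ge1$ and successors $x'_1,\dots,x'_n$. Define

$$\bar Q_t(z)=r(z)+\gamma\sum_iw_i\,\sigma_z(V_{t_i}),\qquad\xi_i=V_{t_i}(x_i')-P_zV_{t_i}.$$

Unrolling the update and using (1), we obtain

$$Q_t(z)=\bar Q_t(z)+\gamma\sum_iw_i\xi_i-B_n.\tag{5}$$

### A.2 Lemmas for Theorems 3 and 4

The event $\mathcal E$ is the intersection of the events in the following two lemmas.

**Lemma 5.** *With probability at least $1-\delta/4$, for every $t\le K+1$ and every pair $z$ with $n\ge1$ visits before round $t$,*

$$0\le\bar Q_t(z)-Q_t(z)\le3b_n.\tag{6}$$

*Proof.* Fix $z$ and $n\le K$, and set $\xi_i=0$ if there is no $i$-th visit. The $\xi_i$ are martingale differences with respect to the histories just before the $x_i'$ are drawn, and $|\xi_i|\le M$. By the Azuma–Hoeffding inequality, (4) and $c_b\ge5$,

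$$\mathbb P\Big(\Big|\sum_iw_i\xi_i\Big|>b_n\Big)\le2\exp\Big(-\frac{\beta^2}{4M^2\Gamma}\Big)\le2e^{-4\iota}.$$

There are $SAT$ choices of $(z,n)$, and $2SATe^{-4\iota}\le\delta/4$. Outside these events, (6) follows from (5) and $b_n\le B_n\le2b_n$. ∎

**Lemma 6.** *With probability at least $1-\delta/4$, for every pair $z$ and every interval $J\subseteq[K]$, the number $N_z(J)$ of visits to $z$ during the rounds in $J$ satisfies*

$$\tfrac12d(z)|J|-L\le N_z(J)\le2d(z)|J|+L.\tag{7}$$

*Proof.* Fix $z$ and an arithmetic progression $G\subseteq[K]$ of step $\tau$. For $t\in G$, let $I_t$ indicate a visit in round $t$, and let $p_t$ be its conditional mean given the earlier indicators in $G$. By independence or by mixing, $|p_t-d(z)|\le1/K$ except possibly at the first element of $G$. Thus $\sum_Gp_t$ is within $2$ of $d(z)|G|$.

The conditional means of $e^{I_t-2p_t}$ and $e^{p_t/2-I_t}$ are at most one. Markov's inequality, applied to the two products over $G$, shows that with probability at least $1-2e^{-5\iota}$,

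$$\tfrac12\sum_Gp_t-5\iota\le\sum_GI_t\le2\sum_Gp_t+5\iota.$$

Since $4\le6\iota$, this gives (7) for $G$, with $11\iota$ in place of $L$. There are at most $(SAT)^2$ choices of $(z,G)$, and $2(SAT)^2e^{-5\iota}\le\delta/4$. Finally, every interval is a disjoint union of at most $\tau$ such progressions. ∎

The rest of the argument is deterministic.

**Proof of Lemma 1.** Write $V=V_{K+1}$. By (6) and monotonicity,

$$Q_t(z)\le r(z)+\gamma\sigma_z(V)\qquad\text{for all }t\text{ and }z.\tag{8}$$

This includes unvisited pairs, for which $Q_t(z)=0$. The algorithm ensures that $V(x)=Q_t(x,\hat\pi(x))$ for some $t$. Hence $V\le\mathcal T^{\hat\pi}V$, and iterating the monotone map $\mathcal T^{\hat\pi}$ gives $V\le V^{\hat\pi}$. ∎

**Proof of Lemma 2.** Write $d=d(z)$ and fix $t\in[K]$. If $dt<8L$, then $t(V^*(x)-V_t(x))\le8LM/d\le\varepsilon(x)$. We may therefore assume $dt\ge8L$.

Let $t_1<\dots<t_n$ be the visits to $z$ before round $t$. Applying (7) to $[1,t-1]$, $[1,t_i]$ and $[t_i,t-1]$, and using $L\ge1$, we get

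$$n\ge dt/4,\qquad i\le2dt_i+L,\qquad d(t-t_i)\le2(n-i)+4L.\tag{9}$$

Put $u=P'_zE/t\ge0$ and $g_i=\sigma_z(V^*)-\sigma_z(V_{t_i})\le M$. If $p\in\mathcal P_z$ attains $\sigma_z(V_{t_i})$, then

$$t_ig_i\le t_i\,p(V^*-V_{t_i})\le pE\le tu.\tag{10}$$

We claim that

$$i(g_i-u)\le4(n-i)u+9LM.\tag{11}$$

This is clear if $g_i\le u$. Otherwise $0\le u<g_i\le M$, and (9) and (10) give

$$i(g_i-u)\le2dt_i(g_i-u)+LM\le2d(t-t_i)u+LM\le4(n-i)u+9LM.$$

Multiply (11) by $w_i/i$ and sum over $i$. By the second bound in (4),

$$\sum_iw_ig_i\le\Big(1+\frac4\Gamma\Big)u+\frac{18LM}n.$$

Now $V^*(x)=r(z)+\gamma\sigma_z(V^*)$, while $V_t(x)\ge Q_t(z)\ge\bar Q_t(z)-3b_n$. Hence

$$V^*(x)-V_t(x)\le\gamma\sum_iw_ig_i+3b_n\le\gamma\Big(1+\frac4\Gamma\Big)\frac{P_z'E}t+\frac{3\beta}{\sqrt n}+\frac{18LM}n.$$

Multiplying by $t$, using $n\ge dt/4$, and maximizing over $t\le K$ proves (3). ∎

### A.3 Proof of Theorems 3 and 4

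Fix a dataset in $\mathcal E$, which also fixes $E$ and $P'$. Let $X_0,X_1,\dots$ be the positions generated by $\rho$, $\pi^*$ and $P'$. Define

$$\nu(x)=\sum_{j<\Gamma}\gamma^j\,\mathbb P(X_j=x),\qquad d_x=d(x,\pi^*(x)).$$

For a finite horizon there are $SH$ positions, and $\nu(x)\le C^*d_x$. For an infinite horizon there are $S$ positions, and $\nu(x)\le MC^*d_x$. In both cases $d_x>0$ on the support of $\nu$. Summing over this support,

$$\sum_x\nu(x)\le M,\qquad\sum_x\frac{\nu(x)}{d_x}\le MSC^*,\qquad\sum_x\frac{\nu(x)}{\sqrt{d_x}}\le M\sqrt{SC^*},\tag{12}$$

where the third bound follows from the first two by Cauchy–Schwarz.

Iterate (3) for $\Gamma$ steps. Since $(1+4/\Gamma)^\Gamma\le e^4$,

$$E(\rho)\le e^4\Big(\sum_x\nu(x)\varepsilon(x)+\gamma^\Gamma\,\mathbb E[E(X_\Gamma)]\Big).$$

The last term in parentheses vanishes for a finite horizon. For an infinite horizon it is at most $e^{-\Gamma/M}TM\le M$. Lemma 1, (2) and (12) now give

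$$V^*(\rho)-V^{\hat\pi}(\rho)\le V^*(\rho)-V_K(\rho)\le\frac{E(\rho)}K\le e^4\left(6\beta M\sqrt{\frac{SC^*}K}+\frac{73LM^2SC^*}K\right).\tag{13}$$

**Finite horizon.** With $y=SC^*/T$, the right side of (13) equals $e^4H^3\iota\,(6c_b\sqrt y+803y)$. This proves Theorem 3 when $y\le1$. When $y>1$, the theorem holds because the gap is at most $H$.

**Infinite horizon.** Here $K=T$, $\Gamma\le6M\iota$ and $L\le33t_{\rm mix}\iota^2$. Substituting these into (13) proves Theorem 4. ∎

## B Further Discussion of the Two Conventions

Nothing in this appendix is needed for Theorems 3 and 4.

The counterexamples have states $\{0,1\}$, actions $\{\mathsf a,\mathsf b\}$, initial state $0$ and $\alpha=\infty$. Thus $\kappa_z(V)$ is $R_z$ times the absolute difference of the two successor values. Unspecified rewards and radii are zero. Where actions are not distinguished they are identical, and both $\mu$ and $\pi^*$ take $\mathsf a$.

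### B.1 Arbitrary Radii

Without Assumption 1, one may intersect each ball with the simplex and define $\sigma_z$, $V^\pi$ and $C^*$ using the truncated sets. Then $\sigma_z(V)-P_zV+\kappa_z(V)$ is nonnegative. Let $\zeta$ be its supremum over $z$ and $0\le V\le M$. The upper bound in (6) becomes $3b_n+\zeta$, so $\varepsilon(x)$ increases by $K\zeta$, and the rest of the proof is unchanged. Both theorems therefore hold with the additional term $e^4M\zeta$.

A nonvanishing error can occur whether the balls are truncated or left signed.

**Proposition 7.** *There is an instance with $H=3$ and finite $C^*$, violating only Assumption 1, in which the truncated and signed balls have the same optimal policy. With probability tending to one as $K\to\infty$, both $\hat\pi$ and the final greedy policy lose at least $1/8$ under either notion of value.*

*Proof.* At step 1, $\mu$ is uniform. Action $\mathsf a$ leads to state 1, while action $\mathsf b$ earns $7/8$ and leads to state 0. At steps 2 and 3, the reward equals the state. At step 2, the nominal transition keeps the state and the radius is $5/4$.

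The values of $(\mathsf a,\mathsf b)$ at step 1 are $(1,7/8)$ for the truncated balls and $(3/4,-3/8)$ for the signed balls. So $\mathsf a$ is optimal in both cases. Every pair that $\pi^*$ can reach has $d=1/2$, so $C^*$ is finite.

In the algorithm, $V(3,0)=0$ throughout. At the $i$-th visit to position $(2,1)$ we have $V(3,1)\ge1-2b_i$. This is trivial for $i=1$, and for $i\ge2$ it follows from $B_{i-1}\le2b_i$. The target of that visit is therefore

$$1-\tfrac14V(3,1)-b_i\le\tfrac34.$$

Hence the estimate of $\mathsf a$ at step 1 never exceeds $3/4$. After $n$ visits, the estimate of $\mathsf b$ is at least $7/8-2b_n$. Its final value exceeds $3/4$ with probability tending to one, and then both policies choose $\mathsf b$. ∎

### B.2 The Final Greedy Policy

Let $\bar\pi(x)\in\arg\max_aQ_{K+1}(x,a)$. Zhang et al. (2025) define $\tilde{\mathcal O}$ as a bound for sufficiently large $T$. If the threshold may depend on the instance, their Theorems 2 and 3 hold for $\bar\pi$ as well.

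**Proposition 8.** *Fix $\delta$ and an instance satisfying the assumptions of Theorem 3 or Theorem 4. For all sufficiently large $T$, we have $V^{\bar\pi}(\rho)=V^*(\rho)$ with probability at least $1-\delta$.*

*Proof.* Work on $\mathcal E$ and write $V=V_{K+1}$. Each $\bar Q_t(z)$ is a running average of a nondecreasing sequence, so it is nondecreasing in $t$. Suppose that $V(x)>0$, and let $n$ be the final count of $z=(x,\hat\pi(x))$. For some $t$, (6) and (8) give

$$V(x)=Q_t(z)\le\bar Q_{K+1}(z)\le Q_{K+1}(x,\bar\pi(x))+3b_n\le(\mathcal T^{\bar\pi}V)(x)+3b_n.$$

If $V(x)=0$, then $V(x)\le(\mathcal T^{\bar\pi}V)(x)$ directly. Iterating gives $V\le V^{\bar\pi}+3M\beta/\sqrt{n_{\min}}$, where $n_{\min}$ is the smallest of these counts, or $\infty$ if there are none.

A positive estimate $Q_t(z)$ requires more than $\beta^2/M^2$ visits, and this number tends to infinity with $T$. Pairs with $d(z)=0$ are never visited in the finite-horizon setting and are transient in the infinite-horizon setting. So for large $T$, with probability at least $1-\delta/2$, none of them ever has a positive estimate. In that case (7) gives $n_{\min}\ge d_{\min}K/2-L$, where $d_{\min}$ is the smallest positive value of $d$.

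Together with (13), this bounds the gap of $\bar\pi$ by a deterministic quantity tending to zero. There are finitely many deterministic policies, so the gap is eventually zero. ∎

The uniform finite-sample statement, their Theorem 15, is false for $\bar\pi$.

**Proposition 9.** *Fix $c_b\ge5$. For arbitrarily large $H$ there is an instance satisfying Assumptions 1 and 2, with $S=A=2$, $C^*=H^3$, $K=H^{20}$ and $\delta=H^{-2}$, in which $V^*(\rho)-V^{\bar\pi}(\rho)\ge1$ with probability greater than $\delta$.*

For these parameters, the claimed bound is $\tilde{\mathcal O}(H^{-6})$.

*Proof.* Let $H$ be a large fourth power, so that $\iota=\Theta(\log H)$. Put $m=\lceil\beta^2/(H-\sqrt H)^2\rceil=\Theta(H\iota^2)$. Then $b_m\le H-\sqrt H<b_{m-1}$.

**Step 1: the instance.** A *split* is a transition with nominal distribution $(1/2,1/2)$ and radius $1/2$. For a split, $\sigma_z(V)$ is the smaller of the two successor values.

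- At step 1, action $\mathsf a$ splits. Action $\mathsf b$ earns $1/K$, leads to state 0, and has behavior probability $H^{-3}$.
- Position $(2,0)$ earns 1 and splits.
- At position $(2,1)$, action $\mathsf a$ splits. Action $\mathsf b$ leads to state 0 with probability $1/m$ and to state 1 otherwise. We call this pair *rare*, and choose $\mu$ so that its occupancy is $m/K$.
- From step 3 on, the state stays fixed and the reward equals the state.

The optimal policy takes $\mathsf b$ at step 1 and has value $1+1/K$, and $C^*=H^3$. A policy that takes $\mathsf a$ both at step 1 and at $(2,1)$ has value 0.

Every pair that $\pi^*$ can reach from $(2,0)$ or $(3,1)$ has $d\ge1/3$. Iterating (3) therefore shows that, on $\mathcal E$,

$$V^*(x)-V_t(x)=\mathcal O(H\beta\sqrt K/t)\qquad\text{for }x\in\{(2,0),(3,1)\}.\tag{14}$$

**Step 2: the bad event.** Let $W$ consist of the last $K/H^{3/4}$ episodes. Let $\mathcal B$ be the event that all of the following hold:

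- The rare pair is visited exactly $m$ times, and only the last visit leads to state 0.
- None of these visits falls in the first $K/H^2$ episodes.
- At most $m/\sqrt H$ of them fall in $W$.

The first condition has probability $\Theta(m^{-3/2})$. Given it, the visit times form a uniform $m$-subset of $[K]$. By Markov's inequality, the other two conditions then fail with probability at most $m/H^2+H^{-1/4}=o(1)$. Since $m^{-3/2}/\delta\to\infty$, we have $\mathbb P(\mathcal B\cap\mathcal E)>\delta$. We work on this event.

**Step 3: the rare estimate rises and then falls.** By (14), $V_t(3,1)\in[H-3,H]$ at every rare visit. Let $n=\lceil m(1-H^{-1/2})\rceil<m$. By (4),

$$B_n\le\sqrt{1+1/H}\;H\sqrt{1-H^{-1/2}}\le H-\tfrac12\sqrt H+1.$$

So after $n$ visits the rare estimate is at least $H-3-B_n\ge1$. These visits precede $W$, and hence $V_t(2,1)\ge1$ throughout $W$.

After $m-1$ visits, the rare estimate is at most $H-b_{m-1}\le\sqrt H$. The last visit lowers it to at most $\sqrt H-\eta_mb_m=\sqrt H-\Theta(H/\iota^2)<-1$. By (6) and (7), the final estimate of $\mathsf a$ at $(2,1)$ is at least $-o(1)$. Thus $\bar\pi(2,1)=\mathsf a$.

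**Step 4: the first action relies on the stored value.** By (7), action $\mathsf a$ at step 1 has $\Theta(K)$ visits, of which $\Omega(K/H^{3/4})$ lie in $W$. Every step size is at least $H/(2K)$, so the visits before $W$ have total weight $e^{-\Omega(H^{1/4})}$. By (6), (14) and Step 3, the final estimate of $\mathsf a$ is at least $1-\mathcal O(H\beta/\sqrt K)$.

Action $\mathsf b$ has between $1$ and $3K/H^3$ visits by (7), and $V_t(2,0)\le1$ by Lemma 1. Its final estimate is therefore at most $1+1/K-H^{3/2}\beta/\sqrt{3K}$, which is smaller for large $H$. So $\bar\pi$ also takes $\mathsf a$ at step 1, and $V^{\bar\pi}(\rho)=0$. ∎
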